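# Nearly Tight Competitive Bounds for Online QoS-Aware Placement of Edge Services with Multiple Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cloud that offers deep learning services can keep several implementations of each one, trading accuracy against delay. Hudson, Khamfroush and Lucani studied how to place such implementations once, and left placement over time for future work. We determine, up to polylogarithmic factors, the worst-case randomized competitive ratio of the online problem against an oblivious adversary. A single edge cloud pays for lost Quality-of-Service (QoS) and for loading models. Each model has a fixed accuracy, a fixed delay and a loading cost proportional to its size. Let $n$ be the number of models, $k$ the storage capacity, and $m$ the largest total size of one service's implementations, with the smallest model as the unit of size. Put $\gamma=\min\{m,\sqrt k\}$. We give an $O(\gamma\log^4(2nk))$-competitive algorithm, which is not polynomial-time. We prove a lower bound of $\Omega(\gamma/\log^6\gamma)$, even for equal sizes and $n\le 2k$. Multiple implementations therefore raise the ratio from logarithmic in the capacity to about its square root. Finally, for equal sizes, we give an efficient algorithm that uses storage $(1+\varepsilon)k$ and is $O(\varepsilon^{-3}\log(2nk/\varepsilon))$-competitive against the optimum with storage $k$.

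## I. Introduction

Mobile edge computing answers requests from phones, sensors and vehicles on small servers close to them. Such a server can hold only a few of the deep learning models that its users might want. Demand also changes, so the server must keep deciding whether a new model is worth the cost of loading it.

When each service has one implementation, this is a caching problem, and its randomized competitive ratio is logarithmic in the capacity [4], [5]. Deep learning services are different, because a task such as image classification can be performed by many models. Hudson, Khamfroush and Lucani [1] captured this in the *Placement of Intelligent Edge Services* (PIES) problem. Each user states an accuracy threshold and a delay threshold, and is served by the placed implementation that meets them best. Their placement is made once, with all requests known. They name placement over a time horizon as the next step.

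We ask how much harder that online problem becomes when services have multiple implementations. For equal sizes, results on paging give a lower bound of $\Omega(\log k)$ [4]. Results on paging with arbitrary set requests lead to an upper bound of $O(k\log 2m)$ [8]. We show that the answer is $\gamma=\min\{m,\sqrt k\}$, up to factors polylogarithmic in $nk$.

Our results concern one edge cloud with the QoS function of [1], fixed model delays, loading costs proportional to size, and an oblivious adversary. Our contributions are as follows:

- We prove that no randomized algorithm has ratio better than $\Omega(\gamma/\log^6\gamma)$, even with equal sizes and at most $2k$ models (Theorem 1). A service with many implementations can store a bit that is expensive to flip. The shared capacity then lets requests test an error-correcting code on these bits.
- We give an $O(\gamma\log^4(2nk))$-competitive algorithm for arbitrary sizes (Theorem 2). It never exceeds the capacity, but it is not polynomial-time.
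- We show that, for equal sizes, an $\varepsilon$ fraction of extra storage lowers the ratio to $O(\varepsilon^{-3}\log(2nk/\varepsilon))$, with an efficient algorithm (Theorem 3).

## II. Related Works

**Service Placement.** Hudson et al. [1] prove that PIES is NP-hard and propose greedy algorithms for it. Zhao et al. [2] give a competitive analysis of edge service caching with one implementation per service. Si Salem et al. [3] place model variants online in a network, and compete with a $(1-1/e)$ fraction of the gain of the best *static* placement. Our benchmark may change its placement at any time.

**Paging with Set Requests.** In this extension of paging, any page from a requested set will do. Chrobak et al. [6] obtain ratio $O(h\log k)$ when the sets form a laminar family of height $h$. Sets defined by two thresholds are not laminar. For arbitrary sets of size $q$, Chiplunkar and Vishwanathan [7] obtain $O(k^3\log q)$, and Hwang [8] improves this to $(k+1)\ln(2q)$. Bhattacharya et al. [10] treat fractional packing and covering constraints. They obtain a logarithmic ratio when packing constraints may be slightly violated, and a polynomial lower bound for general constraints otherwise. The fractional step in our Theorem 3 is a discrete variant of their method.

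**Techniques.** Bienkowski et al. [9] use codes in a lower bound for generalized $k$-server. There the optimum serves any number of requests for free. In our reduction it pays for every test, so we need a code that can be tested with few requests. Our code draws on the sparse parity checks of Spielman [11] and the nesting idea of Kumar and Mon [12]. Our algorithm uses weighted majority with weight sharing [13]–[15], as does [8]. It also uses knapsack-cover inequalities [16], which Bansal et al. [17] applied to caching.

Our work differs from these in exploiting the geometry of two thresholds. To our knowledge, neither a polynomial lower bound nor a sublinear upper bound in $k$ was known for this problem.

## III. System Model

### A. System Architecture Definition

**Edge Cloud.** Edge clouds in [1] do not cooperate, so we study one of them. Its storage capacity is $k\ge1$.

**Service Models.** There is a known catalog of $n$ models. Model $p$ implements a service $s(p)$ and has accuracy $A_p\in[0,1]$, delay $D_p\ge0$ and size $r_p$, with $\min_p r_p=1$. In [1], a model's delay depends on the edge's resources and on the number of users it covers. We hold both fixed, so $D_p$ is a constant.

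Write $r(C)=\sum_{p\in C}r_p$. A *placement* is a set $C$ of models with $r(C)\le k$. Let $m$ be the largest total size of the models of one service. With equal sizes, $m$ is the largest number of implementations of a service.

**User Requests.** A request $u=(s,\alpha,\delta)$ names a service, an accuracy threshold $\alpha\in[0,1]$ and a delay threshold $\delta\in[0,\delta_{\max}]$.

### B. Quality-of-Service Definition

Let $z_+=\max\{z,0\}$. If $s(p)=s$, the QoS defined in [1] equals $1-\ell(u,p)$, where

$$
\ell(u,p)=\frac12\left[(\alpha-A_p)_+ +\min\Big\{1,\frac{(D_p-\delta)_+}{\delta_{\max}}\Big\}\right].\tag{1}
$$

For a model of another service, $\ell(u,p)=1$. Each request is scheduled on its best placed model. Thus $\ell(u,C)=\min_{p\in C}\ell(u,p)$, with $\ell(u,\emptyset)=1$.

## IV. Problem Definition

### A. Online PIES Formulation

Requests $u_1,u_2,\dots$ arrive one at a time. After seeing $u_t$, the algorithm chooses a placement $C_t$, where $C_0=\emptyset$. For a fixed loading price $\beta>0$, it pays

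$$
\sum_t\big[\ell(u_t,C_t)+\beta\, r(C_t\setminus C_{t-1})\big].
$$

Let OPT be the least cost achievable when the sequence is known in advance. An algorithm is *$c$-competitive* if, on every fixed sequence, its expected cost is at most $c\cdot\mathrm{OPT}$ plus a constant independent of the sequence. Throughout,

$$
\gamma=\min\{m,\sqrt k\},\qquad L=\ln(8nk)>2 .
$$

### B. Problem Complexity

**Theorem 1.** *Let $k,m$ be integers with $\gamma$ sufficiently large, and let $\beta,\delta_{\max}>0$. There is a catalog of at most $2k$ unit-size models, with at most $m$ per service, on which every randomized online algorithm has competitive ratio $\Omega(\gamma/\log^6\gamma)$.*

We first build a code, then a hard game on bit strings, and finally embed that game in Online PIES.

Consider circuits in which each gate outputs the sum modulo 2 of at most two wires. A *word* assigns a bit to every wire. It *violates* a gate if the output bit differs from the sum of the input bits. Its *weight* is its number of ones.

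**Lemma 1.** *There is a constant $K\ge1$ such that the following holds for all large $h$ and $M=2^h$. Some circuit has $M$ inputs, $N\le KMh^4$ wires and, for each input $j$, nonempty gate sets $G_{j,1},\dots,G_{j,h}$ with $|G_{j,i}|\le K2^ih^3$. Moreover, if a word $y$ has $y_j=1$ and violates at most $2^{i-1}$ gates of $G_{j,i}$ for every $i$, then $y$ has weight at least $M$.*

*Proof.* Put the inputs at the leaves of a complete binary tree, at level 0. Each node *owns* a set of wires, and a leaf owns its input. For a node at level $i\ge1$, let $Z$ be the set of wires owned by its children. The node computes $R=50h2^i$ parities of $Z$, given by a binary matrix $H$. It owns $Z$ and these $R$ outputs, which is $n_i=2^i(1+50hi)$ wires in total.

We want $Hz$ to have weight at least $2^i$ whenever $z$ has weight $a\in[2^{i-1},2^i)$. Let each entry of $H$ be 1 independently with probability $2^{-i}$. Each bit of $Hz$ is then 1 with probability

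$$
\tfrac12\big(1-(1-2^{1-i})^a\big)\ge\tfrac12(1-e^{-1})>0.3 .
$$

By Hoeffding's inequality, $Hz$ has weight below $0.1R$ with probability at most $e^{-0.08R}=e^{-4h2^i}$. For large $h$ there are at most $(n_i+1)^{2^i}\le e^{2h2^i}$ vectors $z$ to consider. Also, with probability at least $1/2$, $H$ has at most $100hn_i$ ones. So some $H$ has the desired property and $O(2^ih^3)$ ones.

Compute each row of $H$ by its own chain of gates. The node uses $O(2^ih^3)$ gates, so $N=O(Mh^4)$. Let $G_{j,i}$ be the gates of the level-$i$ ancestor of input $j$.

We show by induction that $y$ has weight at least $2^i$ on the wires owned by this ancestor. This holds for $i=0$. For $i\ge1$, the restriction $z$ of $y$ to $Z$ has weight at least $2^{i-1}$. If it has weight at least $2^i$, we are done. Otherwise $Hz$ has weight at least $2^i$. Every output on which $y$ differs from $Hz$ has a violated gate in its chain. Hence at least $2^{i-1}$ outputs are 1 in $y$, and the total is at least $2^i$. ∎

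In the *clause game*, a player holds a word $x\in\{0,1\}^N$. Clauses with three literals on distinct variables arrive online. After each arrival, the player must flip bits so that $x$ satisfies that clause.

**Lemma 2.** *There is a random sequence of $O(M^2h^4)$ clauses, always simultaneously satisfiable, on which every online player makes at least $M^2/6$ flips in expectation, from any starting word.*

*Proof.* For an input $j$ and a bit $a$, a *test* is generated as follows.

1. Choose $i\in\{0,\dots,h\}$ uniformly.
2. If $i=0$, take the equation $x_j=a$. Otherwise take the equation of a uniformly random gate of $G_{j,i}$.
3. Extend the equation's variables to a fixed triple of distinct variables. Four assignments to the triple violate the equation. Choose one uniformly and issue the clause that forbids it.

Call $x$ *$a$-good* if $x_j=a$ and $x$ violates at most $2^{i-2}$ gates of each $G_{j,i}$. A word that is not $a$-good fails a test with probability at least $\pi=1/(16Kh^3(h+1))$. The sum of a 0-good word and a 1-good word meets the hypothesis of Lemma 1, so the two words differ in at least $M$ bits.

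For $j=1,\dots,M$, draw a fresh uniform bit $a_j$ and issue a *stage* of $T=\lceil M/\pi\rceil$ independent tests for $(j,a_j)$. The correct evaluation of the circuit on $(a_1,\dots,a_M)$ satisfies all the clauses.

Consider the player's word at the start of stage $j$. With probability at least $1/2$ over $a_j$, it is at distance at least $M/2$ from every $a_j$-good word. Condition on this event, and let $\phi$ be the number of flips in the stage. Until $M/2$ flips have been made, each test forces a flip with probability at least $\pi$. Therefore

$$
\mathbb E\phi\ge\max\Big\{\pi T\Pr[\phi<M/2],\ \tfrac M2\Pr[\phi\ge M/2]\Big\}\ge M/3 .
$$

Each of the $M$ stages thus costs at least $M/6$ flips in expectation. ∎

*Proof of Theorem 1.* Since $NM\le KM^2h^4$, we can choose a power of two $M=\Theta(\gamma/\log^2\gamma)$ with $2M\le m$ and $NM+2\le k$.

**The catalog.** Each of the $N$ variables gets a service with models $1,\dots,2M$. Model $j$ has accuracy $j/(2M)$ and delay $\delta_{\max}j/(2M)$. Write $[i,j]$ for the request with $\alpha=i/(2M)$ and $\delta=\delta_{\max}j/(2M)$. It has zero loss on models $i,\dots,j$ of its service, and loss at least $1/(4M)$ otherwise. Add $k-NM-2$ filler services, each with one model of accuracy 1 and delay 0. There are at most $2k$ models.

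**The requests.** The *batch* of a clause consists of:

- one request for each filler service;
- the requests $[j,j+1]$, $1\le j<2M$, for every variable;
- for each literal of the clause, a request to its variable's service, namely $[1,1]$ if the literal asks for 0 and $[2M,2M]$ if it asks for 1.

Call a placement *perfect* if it has zero loss on the whole batch. A perfect placement holds all fillers and at least $M$ models of each variable. Only two slots remain, so one of the clause's three variables has exactly $M$ models, one from each pair $\{2j-1,2j\}$. If its literal asks for 0, model 1 is held, and the requests $[2j,2j+1]$ force all its models to be odd. Symmetrically, if the literal asks for 1, all its models are even.

Concatenate $F$ independent sequences from Lemma 2. Replace each clause by $\lceil k\max\{1,4M\beta\}\rceil$ repetitions of its batch.

**The offline cost.** For each of the $F$ sequences, fix a satisfying word. Hold the odd models of its zero variables and the even models of its one variables. Each clause has at most two false literals, and the two spare slots serve them. No QoS is lost, so

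$$
\mathrm{OPT}\le\beta k+F\beta\big(NM+O(M^2h^4)\big)=\beta k+F\cdot O(\beta M^2h^4).
$$

**The online cost.** Let ALG be the cost of an online algorithm. The *checkpoint* of a clause is the first perfect placement that the algorithm holds during that clause's batches. If it holds none, use a fixed perfect placement instead.

In the latter case, every repetition contains a load or a positive loss. Otherwise the placement at its first request would be perfect. The algorithm therefore pays at least $\beta k$ on this clause, while a detour through the substitute checkpoint takes at most $2k$ loads. So the sequence of checkpoints has at most $3\,\mathrm{ALG}/\beta$ loads, and at most $6\,\mathrm{ALG}/\beta$ loads and evictions together.

Draw $\tau\in(0,1)$ uniformly, once. At each checkpoint, set a variable to 1 if more than $\tau M$ of its even models are held. By the structure of perfect placements, this word satisfies the current clause, so we have defined an online player for the clause game. Each load or eviction flips a bit with probability at most $1/M$. Lemma 2 gives

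$$
\frac{FM^2}{6}\le\frac{6\,\mathbb E[\mathrm{ALG}]}{\beta M}.
$$

Letting $F\to\infty$, the competitive ratio is $\Omega(M/h^4)=\Omega(\gamma/\log^6\gamma)$. ∎

### C. Problem Properties

We now return to arbitrary catalogs and establish the structure that our algorithms use.

**Removing Graded Losses.** A *quadrant* is a set of the form $\{p:s(p)=s,\ A_p\ge\alpha',\ D_p\le\delta'\}$. In the *quadrant game*, the algorithm chooses $C_t$ *before* a quadrant $I_t$ is revealed. It pays $r(C_t\setminus C_{t-1})$, plus 1 if it *misses*, meaning $C_t\cap I_t=\emptyset$.

**Lemma 3.** *A $c$-competitive algorithm for the quadrant game gives a $2c$-competitive algorithm for Online PIES that uses the same storage.*

*Proof.* Define $f$ as we defined $\ell$, but with the maximum of the two terms in (1) in place of their average. Then $\ell\le f\le2\ell$. For $\tau\in[0,1)$, the set $\{p:f(u,p)\le\tau\}$ is a quadrant. For uniform $\tau$, a placement $C$ misses it with probability $f(u,C)$.

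Let $d=\lceil1/\beta\rceil$. For each request $u$, make $d$ independent trials. In each trial, with probability $1/(\beta d)$, feed such a random quadrant to the game algorithm. Among the $d$ placements that it holds just before the trials, use one that minimizes $f(u,\cdot)$.

Each of these placements is independent of its own trial. So our expected loss is at most $\beta$ times the expected number of misses. By the triangle inequality, our loading cost is at most $\beta$ times that of the game algorithm, plus $\beta k$. Conversely, an optimal solution of Online PIES has expected game cost at most $2\,\mathrm{OPT}/\beta$. ∎

From now on we work in the quadrant game. We discard empty quadrants, which every solution misses.

**Staircases.** Model $p$ *dominates* model $q$ if they implement the same service, $A_p\ge A_q$ and $D_p\le D_q$. A *staircase* is a set in which no model dominates another. An optimal solution may keep dominated models to avoid reloading them. The next lemma shows that this gains only a constant factor.

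**Lemma 4.** *Given an offline solution of game cost $c$, there are staircase placements $S_0=\emptyset,S_1,S_2,\dots$ with*

$$
V:=\sum_t\big(r(S_t\triangle S_{t-1})+\mathbf 1[S_t\cap I_t=\emptyset]\big)\le4c .
$$

*Proof.* Process the changes of the given placement $C$ one at a time, evictions first. We maintain a staircase $S$ and a map $\psi:C\to S$ such that $\psi(q)$ dominates $q$, and $r(\psi^{-1}(p))\ge r_p$ for all $p\in S$. It follows that $r(S)\le r(C)$, and that $S$ hits every quadrant that $C$ hits.

To *insert* $q$, map it to a member of $S$ that dominates it, if there is one. Otherwise add $q$ to $S$ and set $\psi(q)=q$. In that case, also remove the other members of $S$ that $q$ dominates, and redirect their preimages to $q$.

When $C$ loads a model, insert it. When an eviction leaves some $p\in S$ with $r(\psi^{-1}(p))<r_p$, *dissolve* $p$: remove it from $S$ and insert its preimages again. A dissolution loads less than $r_p$.

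When $p$ entered $S$, we had $\psi(p)=p$, and this persists while $p$ stays in both $S$ and $C$. So $C$ evicted $p$ between that entry and the dissolution. Charge the dissolution to this eviction. No eviction is charged twice, so $S$ loads at most twice as much as $C$. Counting the evictions from $S$ at most doubles this. ∎

We fix such a sequence for an optimal solution and call it the *reference solution*.

**Layouts.** Order the catalog by service, and by increasing accuracy within each service, breaking ties arbitrarily. A *layout* consists of a placement $P$, whose members are called *pivots*, and a partition of the other models into nonempty *blocks*. A quadrant disjoint from $P$ is *assigned* to the block containing its first model.

Given a width $w\ge1$, a placement $S$ *conforms* to a layout if:

1. $P\subseteq S$;
2. $r(S\cap B)\le w$ for every block $B$;
3. whenever $S$ hits a quadrant assigned to $B$, so does $S\cap B$.

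We use two kinds of layout. In the *service layout*, there are no pivots and the blocks are the services. Every placement conforms to it with $w=m$. In the *pivot layout* of $P$, the blocks are the maximal runs of consecutive non-pivots.

**Lemma 5.** *For $1\le w\le k$, there are sets $P_t\subseteq S_t$ such that $S_t$ conforms to the pivot layout of $P_t$ and*

$$
U:=\sum_t|P_t\triangle P_{t-1}|\le 3LV/w .
$$

*Proof.* We first check condition 3 for any staircase $S\supseteq P$. Let $I$ be assigned to $B$, let $z$ be its first model, and let $q\in S\cap I$. Let $p$ be the first member of $S$ at or after $z$. Then $p$ has the same service as $z$ and $q$, and $A_z\le A_p\le A_q$. Since $S$ is a staircase, $D_p\le D_q$. Hence $p\in I$. So $p$ is not a pivot, and no pivot lies between $z$ and $p$. Thus $p\in B$.

Now mark each model $p$ independently with probability $\min\{1,2Lr_p/w\}$. Call $S$ *bad* if some run of consecutive members of $S$ has total size above $w$ and no mark. Taking the shortest run of size above $w$ from each starting point shows that $S$ is bad with probability at most $ne^{-2L}$. Let $P_t=S_t$ if $S_t$ is bad, and let $P_t$ be the marked members of $S_t$ otherwise. Conditions 1 and 2 hold in both cases.

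The pivots change only at the steps where $S_t\ne S_{t-1}$, and there are at most $V$ of these. At such a step,

$$
\mathbb E|P_t\triangle P_{t-1}|\le\frac{2L}{w}\,r(S_t\triangle S_{t-1})+2n^2e^{-2L}.
$$

The last term is at most $1/w$. Summing gives $\mathbb EU\le3LV/w$, and some marking attains this bound. ∎

## V. Algorithm Design

Lemma 5 explains the square root. Ignoring logarithms, correcting one block costs $w$, and each unit of $V$ calls for one such correction. Correcting the pivots costs $k$, but this is needed only once per $w$ units. The total $w+k/w$ is least at $w=\sqrt k$. To realize this plan, we must learn all blocks at once while they compete for the same storage.

### A. Placement for a Fixed Layout

Fix a layout and a width $w$, and put $\theta=1/(100n)$. For each block $B$, the *learner* keeps a probability distribution $\mu_B$ on

$$
\mathcal X_B=\{X\subseteq B:r(X)\le w\}.
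$$

To *mix* $\mu_B$, replace it by the law of the following experiment. Draw $X\sim\mu_B$ and toggle each model of $B$ independently with probability $\theta$. Keep the result if it lies in $\mathcal X_B$, and keep $X$ otherwise.

For a set $S$ with $S\cap B\in\mathcal X_B$ for all $B$, define the potential

$$
\Phi(S)=-\sum_B\ln\mu_B(S\cap B)\ge0 .
$$

We have $(1-\theta)^n\ge0.99$ and $\ln(1/\theta)\le3L$. So, for any two such sets, mixing all blocks gives

$$
\Phi_{\rm after}(S')\le\Phi_{\rm before}(S)+3L\,|(S\triangle S')\setminus P|+0.02 .\tag{2}
$$

The learner works in rounds. A set $X\in\mathcal X_B$ is *spoiled* if it has missed a quadrant assigned to $B$ in the current round. Let $\sigma$ be the total probability of the spoiled sets, summed over all blocks. Let $\nu_B$ be $\mu_B$ with the spoiled sets given weight zero.

A *certificate* is a family of functions $g_B:\mathcal X_B\to[0,1]$ such that

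- $\sum_B g_B(X_B)\ge1$ for every choice of $X_B\in\mathcal X_B$ with $r(P)+\sum_Br(X_B)\le k$, and
- $\sum_B\sum_X\nu_B(X)g_B(X)\le1/4$.

A certificate shows that too little weight lies on unspoiled sets that fit together. Its existence can be decided by linear programming.

> **Algorithm 1: Block Learner.** Before each request, while $\sigma\ge1$ or a certificate exists, end the round as follows.
> 1. If $\sigma\ge1$, let $g=0$. Otherwise let $g$ be a certificate, chosen by a fixed rule.
> 2. Multiply $\mu_B(X)$ by $1/2$ if $X$ is spoiled, and by $1+g_B(X)$ if not. Normalize each $\mu_B$.
> 3. Mix all blocks and start a new round, with no set spoiled.

The learner is deterministic, and a round may contain no requests. Each request spoils sets in at most one block, so $\sigma\le2$ at all times.

**Lemma 6.** *Suppose a completed round contains requests $t+1,\dots,t'$, where $t'\ge t$, and $S_t,\dots,S_{t'}$ conform to the layout. Let $v$ be the contribution of these requests' steps to $V$. Then*

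$$
\Phi_{\rm after}(S_{t'})\le\Phi_{\rm before}(S_t)-0.4+4Lv .
$$

*Proof.* Let $Z_B$ be the normalizing constants in step 2. Since $\ln Z\le Z-1$,

$$
\sum_B\ln Z_B\le-\sigma/2+\sum_B\sum_X\nu_B(X)g_B(X).
$$

Suppose $v=0$. By condition 3, no set $S_t\cap B$ is spoiled. If $\sigma\ge1$, step 2 changes $\Phi(S_t)$ by at most $-1/2$. Otherwise, using $\ln(1+g)\ge g\ln2$ and the first certificate property, the change is at most $1/4-\ln2<-0.44$. Mixing adds at most $0.02$.

Suppose $v>0$, so that $v\ge1$. The set $S_t\cap B$ can be spoiled only if the reference solution changed inside $B$ or missed a quadrant assigned to $B$. There are at most $v$ such blocks. Step 2 therefore adds at most $1/4+v\ln2$, and (2) adds at most $3Lv+0.02$. Since $L>2$, the sum is at most $4Lv-0.4$. ∎

We now turn the distributions into a placement. Put $b=32L^2$. A *seed* is a family of independent uniform numbers $\xi_{B,X}\in[0,1)$. Call $X$ a *candidate* of $B$ if $\xi_{B,X}<b\mu_B(X)$. Let $Y_B$ be the unspoiled candidate of least size, with ties broken in a fixed order. The *proposal* is $P\cup\bigcup_BY_B$. It is *valid* if every $Y_B$ exists and its total size is at most $k$.

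**Lemma 7.** *If no certificate exists, the proposal is valid with probability at least $1-1/(4k)$.*

*Proof.* A family of unspoiled sets of total weight $y$ contains a candidate with probability at least $1-e^{-by}$.

Let $q=1/(32L)$. Each $\nu_B$ has total weight at least $q$. Otherwise we would get a certificate by taking $g\equiv1$ on that block and zero elsewhere. Let $\rho_B$ be the least size with $\nu_B\{X:r(X)\le\rho_B\}\ge q$. Except with probability $ne^{-bq}=1/(8k)$, every $Y_B$ exists and has $r(Y_B)\le\rho_B$.

Let $\Delta=r(P)+\sum_B\rho_B-k$. If $\Delta\le0$, we are done. Otherwise define

$$
g_B(X)=\min\{1,(\rho_B-r(X))_+/\Delta\}.
$$

Every choice that fits has $\sum_B(\rho_B-r(X_B))_+\ge\Delta$, so $g$ has the first certificate property. It must therefore fail the second, which means $\sum_B\sum_X\nu_B(X)g_B(X)>1/4$.

Let $G_B=g_B(Y_B)$, or 0 if $Y_B$ does not exist. For $a\in(0,1]$, the weight $y=\nu_B\{g_B\ge a\}$ is below $q$ by the choice of $\rho_B$. Since $g_B$ is nonincreasing in size,

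$$
\Pr[G_B\ge a]\ge1-e^{-by}\ge1-e^{-y/q}\ge y/(2q).
$$

Integrating over $a$ and summing gives $\sum_B\mathbb EG_B\ge1/(8q)=4L$. The $G_B$ are independent and lie in $[0,1]$, where $e^{-G}\le1-G/2$. Hence

$$
\Pr\Big[\sum_BG_B<1\Big]\le e\prod_B\mathbb Ee^{-G_B}\le e^{1-2L}\le\frac1{8k}.
$$

If neither bad event occurs, then $\sum_B(\rho_B-r(Y_B))\ge\Delta$, and the proposal fits. ∎

**Lemma 8.** *Fix the requests and a period of at most $J\le k$ consecutive rounds. With probability at least $1/2$, a seed gives a valid proposal at every request of the period. Moreover, there is a function $\Gamma$ of the seed, with $\mathbb E\Gamma\le k+9bwJ$, that bounds the cost of following its proposals over any part of the period in which they stay valid.*

*Proof.* Within a round, the families of unspoiled candidates only shrink. So it suffices to check validity just before the last request of each round. No certificate exists at those moments, and Lemma 7 with a union bound gives the first claim.

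Loading the first proposal costs at most $k$. Afterwards, $Y_B$ changes only when a candidate of $B$ is spoiled, a spoiled candidate is restored, or a set gains or loses candidacy. Each change costs at most $w$. Each miss spoils a candidate.

Since $\sigma\le2$, at most $2b$ candidates are spoiled per round in expectation, and at most as many are restored. Step 2 changes the distributions by at most $2(\sigma/2+1/4)$ in total $\ell_1$ distance. Mixing changes them by at most $2n\theta$. The sum is below 3, so in expectation at most $3b$ sets change candidacy. Let $\Gamma$ be $k$ plus the charges for all these events in the period. Each round contributes at most $7bw+2b\le9bw$ in expectation. ∎

### B. Nearly Optimal Algorithm

**Theorem 2.** *For every catalog and every $\beta>0$, Online PIES has a randomized algorithm that never exceeds capacity $k$ and has competitive ratio $O(\min\{mL^3,\sqrt k\,L^4\})$.*

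The bound in $m$ uses one learner on the service layout. For the bound in $k$, the pivots must be learned as well. Set $w=\lfloor\sqrt k\rfloor$. An *expert* is a learner on a pivot layout, together with a positive weight. Initially there is one expert, with weight 1, no pivots, and its distribution concentrated on $\emptyset$.

> **Algorithm 2: Pivot Tracking.** Time is divided into epochs.
> 1. In each epoch, every expert starts a new round and runs Algorithm 1. An expert that completes $w$ rounds is *exhausted* and stops for the rest of the epoch.
> 2. Before each request, after the experts have run their loops, end the epoch if exhausted experts hold at least half the weight. To end it, halve their weights. Then replace every expert, with pivots $P$ and weight $\omega$, by the following children.
>    - One *continuing* child has weight $\omega$, pivots $P$ and the current distributions.
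>    - For every placement $P'$, including $P$, a *reset* child has weight $\omega\theta^{1+|P\triangle P'|}$ and pivots $P'$. Blocks common to both layouts get the distributions they had at the start of the epoch. New blocks get the point mass on $\emptyset$.
>
>    Every child mixes once, and a new epoch begins. Repeat this check before serving the request.
> 3. To serve an epoch, draw an expert in proportion to its weight, together with a seed, and follow the resulting proposals. Whenever that expert is exhausted or its proposal is invalid, draw again independently.

*Proof of Theorem 2.* By Lemmas 3 and 4, it suffices to bound the expected game cost in terms of $V$.

**The bound in $m$.** Run Algorithm 1 on the service layout with width $m$, starting from point masses on $\emptyset$. Initially $\Phi(S_0)=0$. By Lemma 6, at most $10LV$ rounds are completed. Group the rounds into periods of $\lfloor k\rfloor$. In each period, follow a fresh seed, and redraw it whenever its proposal is invalid.

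The $i$th seed is needed only if none of the earlier ones is valid throughout the period. This event has probability at most $2^{1-i}$ and is independent of the $i$th seed. By Lemma 8, a period costs at most $2(k+9bm\lfloor k\rfloor)$ in expectation. The total is $O(mL^3)V$ plus a constant.

**The cost of an epoch.** Now consider Algorithm 2. Its experts, weights and epochs depend only on the requests. Just before the last request of an epoch is served, more than half the weight is not exhausted. By Lemma 8, each draw therefore works throughout the epoch with probability at least $1/4$. The same independence argument bounds the expected cost of the epoch by

$$
4(k+9bw^2)=O(kL^2).\tag{3}
$$

**The number of epochs.** Suppose $E$ epochs have been completed, and epoch $e$ contains requests $t_{e-1}+1,\dots,t_e$. Take the pivots $P_t$ from Lemma 5. Let $V_e$ and $U_e$ be the contributions of epoch $e$ to $V$ and $U$.

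We track one line of descent among the experts, whose pivots at the start of epoch $e+1$ are $P_{t_e}$. If $U_e=0$, we take the continuing child. Otherwise we take the reset child with pivots $P_{t_e}$. Let $\Phi_e$ be the potential of $S_{t_e}$ for this child, so that $\Phi_0=0$.

*Case 1: $U_e=0$.* The reference solution conforms throughout the epoch. Suppose the tracked expert completes $j_e$ rounds. Apply Lemma 6 to those rounds, and apply (2) to the remaining movement. This gives

$$
\Phi_e\le\Phi_{e-1}-0.4j_e+4LV_e+0.02 .
$$

*Case 2: $U_e>0$.* Consider the set that agrees with $S_{t_{e-1}}$ on the retained blocks and is empty on the new ones. Before the child mixes, its potential is at most $\Phi_{e-1}$. There are at most $2U_e$ new blocks, and each contains at most $w$ members of $S_{t_e}$. By (2),

$$
\Phi_e\le\Phi_{e-1}+3L(V_e+2wU_e)+0.02 .
$$

Let $x$ count the Case 1 epochs in which the tracked expert is exhausted, so that $j_e=w$. Summing over the epochs and using $\Phi_E\ge0$,

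$$
x\le10LV/w+15LU+E/20 .\tag{4}
$$

There are at most $U$ epochs in Case 2, so the tracked expert has weight at least $2^{-x-U}\theta^{2U}$. On the other hand, each epoch multiplies the total weight by at most

$$
\tfrac34\big(1+\theta(1+\theta)^n\big)<e^{-1/4}.
$$

It follows that $E/4\le x+7LU$. Combining this with (4) and Lemma 5 gives

$$
E/5\le10LV/w+22LU=O(L^2V/w).
$$

By (3), the total cost is $O(\sqrt k\,L^4)V+O(kL^2)$.

The bounds on the numbers of rounds and epochs hold at every moment of the execution, so all loops terminate. Finally, run whichever of the two algorithms has the better guarantee. ∎

### C. Efficient Algorithm

Algorithm 2 maintains exponentially many weights. The proof of Theorem 1 also relies on the storage being completely full. With equal sizes, a little extra storage removes both difficulties.

**Theorem 3.** *Suppose all models have unit size, and let $\varepsilon\in(0,1]$. There is a randomized algorithm with storage $(1+\varepsilon)k$ that is $O(\varepsilon^{-3}\log(2nk/\varepsilon))$-competitive against the optimum with storage $k$. It uses $\mathrm{poly}(n,k,1/\varepsilon,\lceil1/\beta\rceil)$ arithmetic operations per request.*

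*Proof.* We give an algorithm for the quadrant game and apply Lemma 3. Delete dominated models one at a time. With unit sizes this does not change the optimum, and every quadrant becomes an interval of the catalog order. An offline solution of game cost $c$ can be made to hit every request with at most $2c$ loads, by making a temporary swap at each miss. Let $S$ denote its current placement.

**Fractional placement.** Let $\eta\le1/10$ be a sufficiently small constant multiple of $\varepsilon$. Keep a positive vector $x$ of total mass $\kappa=(1+4\eta)k$, initially uniform. After request $I$, repeat the following *update* while $x(I)<1$: multiply the coordinates in $I$ by $1+\eta$, add $\eta^2/n$ to every coordinate, and rescale to mass $\kappa$.

An update moves $x$ by at most $3\eta$ in $\ell_1$, and all coordinates stay at least $\eta^2/(2n)$. Consider $\Psi=\sum_{p\in S}\ln(\kappa/x_p)\ge0$. An offline load raises it by $O(\log(2nk/\varepsilon))$. Since $S$ hits $I$, an update changes it by at most

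$$
-\ln(1+\eta)+k(\eta+\eta^2)/\kappa\le-\eta^2 .
$$

There are thus $O(\eta^{-2}\log(2nk/\varepsilon))\,c$ updates. The same argument with a singleton $S\subseteq I$ bounds the number of updates for one request.

**Rounding.** Let $y_p=\min\{1,x_p\}$. Partition the catalog into consecutive *segments*, each storing a snapshot $\hat y$ of its part of $y$. Every snapshot has mass at most $3/\eta$, and at least $1/\eta$ unless there is only one segment. A segment's *drift* is the $\ell_1$ distance between $y$ and $\hat y$ on it.

After an update, while some segment has drift above $\eta$, *rebuild* it. Merge it with a neighbor if there is one, cut the result greedily into pieces of mass between $1/\eta$ and $3/\eta$, and take new snapshots. A lone segment of mass below $1/\eta$ is left whole. Drifts never exceed $4\eta$, so a merged pair has mass between $1/\eta$ and $7/\eta$, and the cut is possible.

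In each segment, place every model at which the running sum of $\hat y$ reaches a new positive multiple of $1-\eta$. Also place the last model of every segment except the final one. With $j$ segments, this uses at most $(\kappa+j\eta)/(1-\eta)+j-1$ slots. Either $j=1$ or $j\le2\eta\kappa$, so the storage used is $(1+O(\eta))k\le(1+\varepsilon)k$.

An interval with $x(I)\ge1$ either crosses a segment boundary or has $\hat y(I)\ge1-\eta$ inside one segment. In both cases it is hit. Every miss therefore triggers an update. Each rebuild loads $O(1/\eta)$ models and removes more than $\eta$ of drift, while each update adds at most $3\eta$. Apart from the initial placement, the cost is $O(1/\eta)$ per update, which proves the bound. ∎

## VI. Conclusions

For one edge cloud with fixed model delays and loading costs proportional to size, the worst-case randomized competitive ratio of Online PIES is $\min\{m,\sqrt k\}$, up to factors polylogarithmic in $nk$. The ratio grows almost linearly with the number of implementations, and the geometry of the two thresholds stops this growth near $\sqrt k$. For equal sizes, a fixed percentage of extra storage restores a logarithmic ratio.

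We have not tried to optimize the logarithmic factors. It remains open whether the bound of Theorem 2 can be achieved in polynomial time. The optimal ratio is also open with a third threshold, such as energy, and with loading costs unrelated to size.
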